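# CRITICAL DECAY RATES FOR THE REGULARIZATION PARAMETER IN A LEVENBERG–MARQUARDT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous Newton-like dynamic of Attouch and Svaiter converges even when its regularization parameter decays exponentially. We ask how fast the parameter $\lambda_k$ may decay in the associated Levenberg–Marquardt algorithm with Armijo's rule, for convex functions having a Lipschitz Hessian and a minimizer. When $\lambda_k$ is of order $k^{-\alpha}$, $\alpha\ge0$, there are three critical exponents. Weak convergence to a minimizer is guaranteed, for all such functions on Hilbert spaces, if and only if $\alpha\le1/3$. For functions with bounded sublevel sets on finite-dimensional spaces, convergence to a minimizer is guaranteed if and only if $\alpha\le1$, and convergence of the values to the minimum if and only if $\alpha\le4/3$. For an arbitrary nonincreasing sequence, this last condition becomes $\sum\lambda_k^{3/4}=+\infty$. The counterexamples are in dimension two or three. They also show that, with Armijo's rule and $\lambda_k$ proportional to $\|\nabla f(x_k)\|^r$, $1/2<r\le1$, the iterates may oscillate or, if sublevel sets are unbounded, escape to infinity without minimizing.

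**Mathematics Subject Classification:** 49M15, 65K05, 90C25, 90C53.

**Keywords:** Levenberg–Marquardt algorithm, regularized Newton method, vanishing regularization, Armijo's rule, weak convergence, convex counterexamples.

## 1 Introduction

Given a real Hilbert space $H$, we denote by $\mathcal F(H)$ the class of convex $C^2$ functions $f:H\to\mathbb R$ whose Hessian is Lipschitz continuous and whose set $S$ of minimizers is nonempty.

In order to find a zero of a maximal monotone operator $T$, Attouch and Svaiter [4] introduced the system

$$v(t)\in T(x(t)),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0. \tag{1}$$

It approaches the continuous Newton method as $\lambda(t)\to0$, and it tolerates a very fast decay of $\lambda$. Suppose that $T$ has a zero. Then $x(t)$ converges weakly to a zero whenever $\lambda$ is positive, bounded, locally absolutely continuous and satisfies $\liminf\dot\lambda/\lambda>-1$ [4, Theorem 4.4]. The convergence is strong for $\lambda(t)=\lambda_0e^{-t}$ [4, Proposition 7.1].

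For $T=\nabla f$, the discrete counterpart of (1) is

$$s_k=-\big(\nabla^2f(x_k)+\lambda_kI\big)^{-1}\nabla f(x_k),\qquad x_{k+1}=x_k+t_ks_k\qquad(k\ge1), \tag{2}$$

where $\lambda_k>0$ and, for a fixed $\beta\in(0,1/2)$,

$$t_k=\max\big\{t\in\{1,\tfrac12,\tfrac14,\dots\}:\ f(x_k+ts_k)\le f(x_k)+\beta t\langle\nabla f(x_k),s_k\rangle\big\}. \tag{3}$$

By [4, Theorem 9.1], the sequence $(x_k)$ converges weakly to a minimizer for every $f\in\mathcal F(H)$, provided that $\lambda_k$ is *constant*. This leaves out the regime that motivates (1). Our question is therefore: **how fast may $\lambda_k$ tend to zero in (2)–(3)?**

Write $a_k\asymp b_k$ when $a_k/b_k$ stays between two positive constants. For $\lambda_k\asymp k^{-\alpha}$, with no monotonicity assumption, we obtain the following answer.

| Exponent | General $f\in\mathcal F(H)$ | $f\in\mathcal F(H)$ with bounded sublevel sets |
|---|---|---|
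| $0\le\alpha\le\frac13$ | weak convergence to a minimizer | weak convergence to a minimizer |
| $\frac13<\alpha\le1$ | may escape without minimizing | weak convergence to a minimizer (for $\alpha=1$, if $\dim H<\infty$) |
| $1<\alpha\le\frac43$ | may escape without minimizing | $f(x_k)\to\min f$, but $(x_k)$ may oscillate |
| $\alpha>\frac43$ | may escape without minimizing | may converge to a non-minimizer |

In every case where the table asserts weak convergence, we also prove $f(x_k)-\min f=o(k^{-1-\alpha})$. Thus, in finite dimension and with bounded sublevel sets, the schedule $\lambda_k=1/k$ gives convergent iterates and the rate $o(k^{-2})$. It needs one linear system per iteration and no knowledge of the Lipschitz constant. For functions with bounded sublevel sets, we do not decide whether the iterates converge weakly when $\alpha=1$ and $\dim H=\infty$.

Section 2 gathers one-step estimates, from which the convergence theorems are derived in section 3. In section 4 we prove that the condition $\sum\lambda_k^{3/4}=+\infty$ is exact for nonincreasing sequences. Section 5 constructs convex functions on which the algorithm diverges although it accepts every unit step. This construction gives the sharpness of the exponents $1/3$ and $1$ in section 6. In section 7 it is applied to parameters that depend on the gradient.

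System (1) has been studied further in [1, 3], and a related proximal-Newton method in [2]. For the algorithm, vanishing parameters are usually chosen in closed loop. Li, Fukushima, Qi and Yamashita [9] and Polyak [14] take $\lambda_k$ proportional to $\|\nabla f(x_k)\|$. Mishchenko [11] and Doikov and Nesterov [6] take it proportional to $\|\nabla f(x_k)\|^{1/2}$, and obtain the rate $O(k^{-2})$ for bounded sublevel sets. For a prescribed sequence and bounded sublevel sets in finite dimension, Zoutendijk's classical argument (see [12]) gives convergence of the values when $\sum\lambda_k=+\infty$. On the negative side, Mascarenhas [10] and Jarre and Toint [8] showed that the unregularized Newton method with a line search may converge to a nonstationary point. Section 4 uses the same mechanism, an oscillating coordinate along which the Hessian degenerates, and determines how much regularization defeats it. Bolte and Pauwels [5] gave nonconvergent trajectories for many methods of smooth convex optimization, including Newton's flow. To our knowledge, the three thresholds above are new.

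## 2 Properties of the iterates

In this section and the next, $f\in\mathcal F(H)$, $L>0$ is a Lipschitz constant of $\nabla^2f$, and $(x_k)$ is generated by (2)–(3). We set

$$g_k=\nabla f(x_k),\qquad A_k=\nabla^2f(x_k),\qquad q_k=-\langle g_k,s_k\rangle=\langle A_ks_k,s_k\rangle+\lambda_k\|s_k\|^2,$$

$$\Delta_k=f(x_k)-\min f,\qquad\delta_k=\Delta_k-\Delta_{k+1},\qquad D_k=\operatorname{dist}(x_k,S).$$

The index $k$ is called *short* if $L\|s_k\|\le3\lambda_k$, and *long* otherwise. In this section the positive constants $c,C$ depend only on $L$ and $\beta$. The first proposition refines [4, Propositions 9.2 and 9.3].

**Proposition 2.1.** *For every $k$:*

*i) $\delta_k\ge\beta t_kq_k\ge\beta\lambda_k\|x_{k+1}-x_k\|^2$;*

*ii) $\delta_k\ge c\min\{q_k,(\lambda_kq_k)^{3/4}\}$;*

*iii) if $k$ is short, then $t_k=1$;*

*iv) if $k$ is long, then $\delta_k\ge c\lambda_k^3$ and $\|x_{k+1}-x_k\|\le C\delta_k/\lambda_k^2$.*

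*Proof.* Item i) follows from (3), $q_k\ge\lambda_k\|s_k\|^2$ and $t_k\le1$. For $t\in(0,1]$, Taylor's formula gives

$$f(x_k+ts_k)-f(x_k)\le-\frac t2q_k-\frac{t^2}2\lambda_k\|s_k\|^2+\frac{Lt^3}6\|s_k\|^3.$$

Hence $t$ passes the test in (3) if either $Lt\|s_k\|\le3\lambda_k$ or $Lt^2\|s_k\|^3\le(3-6\beta)q_k$. The first alternative gives iii).

If $t_k=1$, then ii) follows from i). If $t_k<1$, then $2t_k$ fails the test, so that

$$(3-6\beta)q_k<4Lt_k^2\|s_k\|^3\le4Lt_k^2(q_k/\lambda_k)^{3/2}.$$

Thus $t_kq_k\ge c(\lambda_kq_k)^{3/4}$, which proves ii).

If $k$ is long, then $q_k\ge9\lambda_k^3/L^2$, and ii) gives $\delta_k\ge c\lambda_k^3$. Moreover $\delta_k\ge\beta t_k\lambda_k\|s_k\|^2\ge(3\beta/L)\lambda_k^2\|x_{k+1}-x_k\|$. □

As in [4], we regard a short step as an inexact proximal step in the sense of Rockafellar [15].

**Proposition 2.2.** *For every $k$ and every $p\in S$,*

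$$\|x_{k+1}-p\|\le\|x_k-p\|+C\frac{\delta_k}{\lambda_k^2}, \tag{4}$$

$$D_{k+1}^2-D_k^2+\frac{2\Delta_{k+1}}{\lambda_k}\le C\Big(D_k+D_{k+1}+\lambda_k+\frac{\Delta_k}{\lambda_k^2}\Big)\frac{\delta_k}{\lambda_k^2}. \tag{5}$$

*Proof.* Suppose that $k$ is long. Then (4) follows from Proposition 2.1 iv). The same item gives $D_{k+1}^2-D_k^2\le C(D_k+D_{k+1})\delta_k/\lambda_k^2$ and $\Delta_{k+1}/\lambda_k\le C\Delta_k\delta_k/\lambda_k^4$, hence (5).

Suppose that $k$ is short, and set $e_k=(g_{k+1}-g_k-A_ks_k)/\lambda_k$. Then

$$\|e_k\|\le\frac{L\|s_k\|^2}{2\lambda_k}\le C\min\Big\{\frac{\delta_k}{\lambda_k^2},\lambda_k\Big\}.$$

By (2), $x_{k+1}+g_{k+1}/\lambda_k=x_k+e_k$. By convexity, $\langle g_{k+1},x_{k+1}-p\rangle\ge\Delta_{k+1}$. Therefore

$$\|x_{k+1}-p\|^2+\frac{2\Delta_{k+1}}{\lambda_k}\le\big(\|x_k-p\|+\|e_k\|\big)^2.$$

This gives (4). Taking for $p$ the projection of $x_k$ onto $S$ gives (5). □

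**Proposition 2.3.** *If $\Delta_k>0$, then*

$$q_k\ge c\min\Big\{\Delta_k,\ \Big(\frac{\Delta_k}{D_k}\Big)^{3/2},\ \frac{\Delta_k^2}{\lambda_kD_k^2}\Big\}. \tag{6}$$

*Proof.* Let $p$ be the projection of $x_k$ onto $S$. Set $u=x_k-p$ and $G=\langle g_k,u\rangle\ge\Delta_k$. For $\tau\in(0,1]$, monotonicity of $\nabla f$ and Taylor's formula give

$$0\le\langle\nabla f(x_k-\tau u),u\rangle\le G-\tau\langle A_ku,u\rangle+\tfrac L2\tau^2D_k^3.$$

With $\tau=\min\{1,(G/D_k^3)^{1/2}\}$ we obtain $\langle A_ku,u\rangle\le C\big(G+(GD_k^3)^{1/2}\big)$. Since $G=-\langle(A_k+\lambda_kI)s_k,u\rangle$, the Cauchy–Schwarz inequality for the form $A_k+\lambda_kI$ yields

$$G^2\le Cq_k\big(G+(GD_k^3)^{1/2}+\lambda_kD_k^2\big).$$

This is (6) with $G$ in place of $\Delta_k$, and $G\ge\Delta_k$. □

## 3 Asymptotic convergence analysis

Constants may now depend on $f$, $x_1$ and $(\lambda_k)$. Since $f(x_k)$ is nonincreasing, $(x_k)$ is bounded whenever $f$ has bounded sublevel sets.

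**Theorem 3.1.** *Suppose that $(\lambda_k)$ and $(x_k)$ are bounded, and that $\sum\lambda_k^{3/4}=+\infty$. Then $f(x_k)\to\min f$.*

*Proof.* Otherwise $\inf\Delta_k>0$, and (6) gives $\inf q_k>0$. By Proposition 2.1 ii), $\delta_k\ge c\lambda_k^{3/4}$. This contradicts $\sum\delta_k\le\Delta_1$. □

The convergence of the iterates depends on how the distance to $S$ compares with $k\lambda_k$.

**Proposition 3.2.** *Suppose that $\lambda_k\asymp k^{-\alpha}$ with $0\le\alpha\le1$, and that $D_k=o(k\lambda_k)$. Then $(x_k)$ converges weakly to a minimizer, and $\Delta_k=o(k^{-1-\alpha})$.*

*Proof.* 1) We first show that

$$\Delta_k=o(k\lambda_k^3). \tag{7}$$

Consider an index such that $\Delta_k>\lambda_k^2D_k$, and set $w=\Delta_k/(\lambda_k^2D_k)>1$. By (6), $q_k\ge c\min\{\Delta_k,w^{3/2}\lambda_k^3\}$. By Proposition 2.1 ii) and $w^{3/2}\ge w^{9/8}\ge w$,

$$\delta_k\ge c\min\{\Delta_k,(\lambda_k\Delta_k)^{3/4},w\lambda_k^3\}.$$

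It follows that

$$\frac{k\delta_k}{\Delta_k}\ge c\min\Big\{k,\ \frac{k\lambda_k^{3/4}}{\Delta_1^{1/4}},\ \frac{k\lambda_k}{D_k}\Big\},$$

and the right-hand side tends to $+\infty$. So, for every large $k$, either $\Delta_{k+1}\le(1-3/k)\Delta_k$, or $\Delta_{k+1}\le\lambda_k^2D_k=o(k^{1-3\alpha})$.

Set $a_k=k^{3\alpha-1}\Delta_k$. Since $3\alpha-1\le2$ and $(1+1/k)^2(1-3/k)\le1-1/k$, we obtain

$$a_{k+1}\le\max\{(1-1/k)a_k,\ o(1)\}.$$

As $\prod_{k\ge2}(1-1/k)=0$, this implies $a_k\to0$, which is (7).

2) By (7) and the assumption on $D_k$, the right-hand side of (5) is $o(k^{1+\alpha})\delta_k$. Choose $\epsilon>0$ such that $2/\lambda_k\ge5\epsilon k^\alpha$ for all $k$. For large $k$,

$$D_{k+1}^2-D_k^2+5\epsilon k^\alpha\Delta_{k+1}\le\epsilon k^{1+\alpha}(\Delta_k-\Delta_{k+1}).$$

We have $(k+1)^{1+\alpha}-k^{1+\alpha}\le4k^\alpha$. Hence the nonnegative quantity $E_k=D_k^2+\epsilon k^{1+\alpha}\Delta_k$ satisfies

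$$E_{k+1}-E_k\le-\epsilon k^\alpha\Delta_{k+1}$$

for large $k$, and $\sum k^\alpha\Delta_{k+1}<+\infty$. Since $(\Delta_k)$ is nonincreasing, this gives $\Delta_k=o(k^{-1-\alpha})$.

3) Summation by parts gives $\sum k^{1+\alpha}\delta_k\le\Delta_1+4\sum k^\alpha\Delta_{k+1}<+\infty$. Because $2\alpha\le1+\alpha$, we deduce that $\sum\delta_k/\lambda_k^2<+\infty$. By (4), $\|x_k-p\|$ has a finite limit for each $p\in S$. Every weak cluster point belongs to $S$, since $\Delta_k\to0$ and $f$ is weakly lower semicontinuous. By Opial's lemma [13], these two properties imply weak convergence to a point of $S$. □

**Theorem 3.3.** *Let $\lambda_k\asymp k^{-\alpha}$, and suppose that one of the following holds:*

*a) $0\le\alpha\le1/3$;*

*b) $0\le\alpha<1$ and $(x_k)$ is bounded;*

*c) $\alpha=1$, $(x_k)$ is bounded and $\dim H<\infty$.*

*Then $(x_k)$ converges weakly to a minimizer of $f$, and $f(x_k)-\min f=o(k^{-1-\alpha})$.*

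*Proof.* It suffices to check that $D_k=o(k^{1-\alpha})$. In case a), Proposition 2.1 i) and the Cauchy–Schwarz inequality give, for $k>K$,

$$\|x_k-x_K\|^2\le\frac1\beta\Big(\sum_{i\ge K}\delta_i\Big)\Big(\sum_{i<k}\frac1{\lambda_i}\Big)\le Ck^{1+\alpha}\sum_{i\ge K}\delta_i.$$

Since $K$ is arbitrary, $\|x_k\|=o(k^{(1+\alpha)/2})$. Moreover $(1+\alpha)/2\le1-\alpha$, precisely because $\alpha\le1/3$. Case b) is immediate. In case c), Theorem 3.1 and compactness give $D_k\to0$. □

The rate is the one that Güler's estimate [7] gives for the exact proximal algorithm with steps $1/\lambda_k$, when its iterates converge strongly.

## 4 The case $\sum\lambda_k^{3/4}<+\infty$

Let $Z=\{0\}\cup\{\pm2^j:j\in\mathbb Z\}$, and define $\psi:\mathbb R\to\mathbb R$ by

$$\psi''(w)=12\operatorname{dist}(w,Z),\qquad\psi(0)=\psi'(0)=0.$$

This function is even and strictly convex, $\psi''$ is Lipschitz continuous, and $\psi(2w)=8\psi(w)$. From $\psi'(2)=4\psi'(1)$ and $\int_1^2\psi''=3$, we get $\psi'(1)=1$. Since $\psi''$ is symmetric about $3/2$ on $[1,2]$, we also have $\psi(2)-\psi(1)=5/2$.

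**Theorem 4.1.** *Set $\bar\lambda_k=\sup_{i\ge k}\lambda_i$, and suppose that $\sum\bar\lambda_k^{3/4}<+\infty$. For every sufficiently large $M$, the function*

$$f(\xi,w)=M\big(\tfrac12\xi^2+\psi(w)\big),$$

*which belongs to $\mathcal F(\mathbb R^2)$ and has bounded sublevel sets, admits a starting point from which (2)–(3) converges to a point that is not a minimizer.*

*Proof.* 1) *Choice of the step sizes.* Set $\nu_k=\lambda_k/M$ and $\bar\nu_k=\bar\lambda_k/M$. Let $a_1\le1/2$ be a power of $2$, and take $M$ such that $3\bar\nu_1\le a_1^4$. Put $a_{k+1}=a_k/2$ if $3\bar\nu_{k+1}\le(a_k/2)^4$, and $a_{k+1}=a_k$ otherwise. Then $3\nu_k\le a_k^4$ for every $k$. Separating the two kinds of indices, we obtain

$$\epsilon:=\sum_ka_k^3\le\tfrac87a_1^3+\sum_k(48\bar\nu_k)^{3/4}.$$

So $\epsilon$ is as small as we wish if $a_1$ is small and then $M$ is large. We first run (2) with the prescribed steps $t_k=a_k^3$, and afterwards check (3). With prescribed steps, the two coordinates evolve independently.

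2) *The second coordinate.* We look for $w_k=(-1)^ka_ku_k$ with $u_k\in J_k:=[1,1+a_k^3/12]$. On $J_k$ we have $\psi''(u)=12(u-1)$ and $\psi'(u)=1+6(u-1)^2$. By homogeneity, the recursion becomes

$$\frac{a_{k+1}}{a_k}u_{k+1}=\sigma_k(u_k)-u_k,\qquad\sigma_k(u)=\frac{a_k^4\,\psi'(u)}{12a_k(u-1)+\nu_k}. \tag{8}$$

At the left end of $J_k$, $\sigma_k(u)-u\ge2$. At the right end, $\sigma_k(u)-u\le\psi'(u)-u\le0$. By the intermediate value theorem, for any $u_{k+1}\in J_{k+1}$ there is $u_k\in J_k$ satisfying (8). We can therefore solve (8) backwards from any index. By compactness of $\prod J_k$, there is a sequence $(u_k)$ that satisfies (8) for all $k$.

3) *The first coordinate.* Take $\xi_1=(1-\beta)^{-1/2}$. Since $\xi_{k+1}=(1-t_k/(1+\nu_k))\xi_k$, the sequence $(\xi_k)$ decreases to a limit $\xi_\infty\ge(1-\epsilon)\xi_1>0$. Thus $x_k\to(\xi_\infty,0)$, whereas the only minimizer is the origin.

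4) *Armijo's rule.* For $\tau\in\{1,2\}$, the quantity $f(x_k+\tau t_ks_k)-f(x_k)-\beta\tau t_k\langle g_k,s_k\rangle$, divided by $Ma_k^3$, equals

$$\psi(\tau\sigma-u_k)-\psi(u_k)+\beta\tau\sigma\psi'(u_k)-\frac{\tau(1-\beta)\xi_k^2}{1+\nu_k}+\frac{\tau^2a_k^3\xi_k^2}{2(1+\nu_k)^2},$$

where $\sigma=\sigma_k(u_k)$. By (8), $\sigma$ is within $2\epsilon$ of $\bar\sigma:=1+a_{k+1}/a_k\in\{3/2,2\}$. Hence, as $\epsilon\to0$ and uniformly in $k$, the expression above differs by $o(1)$ from

$$\psi(\tau\bar\sigma-1)-\psi(1)+\beta\tau\bar\sigma-\tau.$$

For $\tau=1$, this is at most $2\beta-1<0$. For $\tau=2$, it is at least $\psi(2)-\psi(1)-2=1/2$. So, if $\epsilon$ is small, $t_k$ passes the test and $2t_k$ fails it. By convexity, all larger steps fail as well. Since $t_k$ is a power of $1/2$, it is the step selected by (3). □

Together with Theorem 3.1, this gives an exact criterion.

**Corollary 4.2.** *For a nonincreasing positive sequence $(\lambda_k)$, the following are equivalent:*

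*i) $\sum\lambda_k^{3/4}=+\infty$;*

*ii) $f(x_k)\to\min f$ for every Hilbert space $H$, every $f\in\mathcal F(H)$ with bounded sublevel sets, and every starting point.*

*If instead $\lambda_k\asymp k^{-\alpha}$ with $\alpha\ge0$, monotone or not, then ii) holds if and only if $\alpha\le4/3$.*

In particular, the schedule $\lambda_k=e^{-k}$, whose continuous version always gives strong convergence, can fail for a strictly convex coercive function in the plane.

## 5 Examples of divergence with unit steps

The examples of this section live in $\mathbb R^3$. In two directions the algorithm is trapped near a cycle, which prevents it from following the steep part of the slope. In the third direction it moves along a gentle slope, and gains enough to satisfy (3). By gluing such pieces, we make the iterates follow a prescribed polygonal line.

### 5.1 A stable cycle on a slope

Choose convex functions $\chi,\zeta\in C^\infty(\mathbb R)$, with compactly supported second derivatives, such that:

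- $\chi=0$ on $(-\infty,-3/2]$, and $\chi'(y)=1+y$ near $y=0$;
- $\zeta$ is even, and $\zeta'(w)=2+w$ near $w=1$.

They are obtained by integrating suitable nonnegative bump functions twice. Set $p_\pm=(0,\pm1)$ and

$$\Phi(y,w)=y+\chi(y+w-1)+\chi(y-w-1)+\zeta(w),$$

where a constant is added to $\zeta$ so that $\Phi(p_+)=0$. The function $\Phi$ is convex, and its derivatives of orders $1$, $2$ and $3$ are bounded. Moreover, for some constant $\Gamma$,

$$1\le\partial_y\Phi\le\Gamma\quad\text{on }\mathbb R^2. \tag{9}$$

**Lemma 5.1.** *There are $\nu_*>0$ and closed discs $U_\pm$, centered at $p_\pm$ and of radius at most $1$, such that for $0<\nu\le\nu_*$ the map*

$$R_\nu(p)=p-(\nabla^2\Phi(p)+\nu I)^{-1}\nabla\Phi(p)$$

*sends $U_+$ into $U_-$ and $U_-$ into $U_+$.*

*Proof.* On discs $U_\pm$ of small radius $\rho\le1$, direct computation gives

$$\nabla\Phi(p)=Q_\pm(p-p_\mp),\qquad Q_\pm=\begin{pmatrix}1&\pm1\\\pm1&2\end{pmatrix}\succeq\tfrac13I.$$

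Hence $R_\nu(p)-p_\mp=\nu(Q_\pm+\nu I)^{-1}(p-p_\mp)$, whose norm is at most $9\nu$. Take $\nu_*=\rho/9$. □

### 5.2 Gluing along a polygonal line

Let $(e_1,e_2,e_3)$ be the canonical basis of $\mathbb R^3$, and identify $\mathbb R^2$ with the span of $e_1,e_2$. Split the positive integers into nonempty blocks

$$I_j=\{K_j,\dots,K_{j+1}-1\},\qquad j\ge0,\quad K_0=1.$$

To each block we attach positive numbers $\varepsilon_j,\gamma_j,\ell_j$ and an orthonormal basis $(m_j,n_j)$ of $\mathbb R^2$. Set $\eta_j=\varepsilon_j\ell_j$. Starting from $P_1=0$ and $h_1=0$, define

$$P_{k+1}=P_k+\frac{\gamma_j}{\lambda_k}m_j,\qquad h_{k+1}=h_k+\frac{\gamma_j^2}{\lambda_k}\qquad(k\in I_j).$$

Here $(P_k)$ is the line to be followed, and $h_k$ is the expected decrease of the function.

Given a constant $\Theta>0$, set $b_j=\Theta\sum_{i<j}\eta_i$. We define points $x_k$ and convex functions $F_j$ by induction, starting from $x_1=0$. Once $x_{K_j}$ is known, let

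$$F_j(x_{K_j}+u)=b_j-h_{K_j}-\gamma_j\langle m_j,u\rangle+\eta_j\,\Phi\Big(p_++\frac{(\langle n_j,u\rangle,\langle e_3,u\rangle)}{\ell_j}\Big). \tag{10}$$

For $k\in I_j$, let $x_{k+1}$ be obtained from $x_k$ by (2), applied to $F_j$ with $t_k=1$.

Finally, introduce the sublinear functions

$$N_j(V)=-\gamma_j\langle m_j,V\rangle+\varepsilon_j\max\{\langle n_j,V\rangle,\Gamma\langle n_j,V\rangle\},\qquad V\in\mathbb R^2.$$

By (9),

$$F_j(x+V)\le F_j(x)+N_j(V)\qquad(x\in\mathbb R^3,\ V\in\mathbb R^2). \tag{11}$$

**Proposition 5.2.** *There are positive constants $\Theta$ and $\Omega$, depending only on $\Phi$, with the following property. Suppose that, for every $j$:*

- (A1) *$\gamma_j\le\varepsilon_j$, $\ \varepsilon_{j+1}\le\varepsilon_j/2$, $\ \ell_{j+1}\le\ell_j/2$, and $\sum_i\varepsilon_i/\ell_i^2<+\infty$;*
- (A2) *$\gamma_j^2/\lambda_k\ge\Omega\eta_j$ for $k\in I_j$;*
- (A3) *$N_j(P_k-P_{K_{j+1}})\le-(h_k-h_{K_{j+1}})$ for $k\ge K_{j+1}$;*
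- (A4) *$N_i(-m_j)\le\gamma_j/2$ for $i>j$.*

*Then there is a convex function $F\in C^2(\mathbb R^3)$, with bounded gradient and bounded Lipschitz Hessian, such that:*

*i) for $k\in I_j$, the functions $F$ and $F_j$ have the same value, gradient and Hessian at $x_k$;*

*ii) $(x_k)$ is the sequence generated by (2)–(3) for $F$, and $t_k=1$ for all $k$;*

*iii) $x_k-P_k$ converges, and $F(x_k)+h_k$ is bounded;*

*iv) $F\le\sup_jF_j+2\eta_0$.*

*Proof.* Below, $C$ and the constants implicit in $O(\cdot)$ do not depend on $\Theta$, $\Omega$ or the data. By (A1),

$$\|\nabla^dF_j\|\le C\varepsilon_j\ell_j^{1-d}\qquad(d=1,2,3). \tag{12}$$

1) *Motion within a block.* A step for $F_j$ moves the point by $\gamma_j/\lambda_k$ along $m_j$. It acts on the argument of $\Phi$ in (10) by the map $R_\nu$, where

$$\nu=\frac{\lambda_k\ell_j}{\varepsilon_j}\le\frac{\gamma_j^2}{\Omega\varepsilon_j^2}\le\frac1\Omega.$$

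Take $\Omega\ge1/\nu_*$. By Lemma 5.1, this argument stays in $U_+\cup U_-$. Consequently

$$F_j(x_k)=b_j-h_k+O(\eta_j)\qquad(K_j\le k\le K_{j+1}). \tag{13}$$

For the same indices, $y_k=x_k-P_k$ satisfies $\|y_k-y_{K_j}\|\le3\ell_j$. Summing over successive blocks,

$$\|y_k-y_{K_j}\|\le6\ell_j\qquad\text{for all }k\ge K_j. \tag{14}$$

For $k\in I_j$, set $\phi_k=F_j(x_k)$. Note that $\Theta\eta_j\le b_i-b_j\le2\Theta\eta_j$ for $i>j$.

2) *Each $F_j$ dominates the other functions on its own block.* Let $j<i$. Suppose first that $k\in I_i$, and write $K=K_{j+1}$. By (11)–(14) and (A3),

$$F_j(x_k)\le F_j(x_K)+N_j(P_k-P_K)+O(\eta_j)\le b_j-h_k+O(\eta_j)\le\phi_k-(\Theta-C)\eta_j.$$

Suppose now that $k\in I_j$. Sublinearity and (A4) give $N_i(P_k-P_{K_i})\le\frac12(h_{K_i}-h_k)$. By (14), $\|y_k-y_{K_i}\|\le12\ell_j$, and by (A2), $h_{K_i}-h_k\ge\Omega\eta_j$. Hence

$$F_i(x_k)\le b_i-h_{K_i}+\tfrac12(h_{K_i}-h_k)+O(\eta_j)\le\phi_k-\big(\tfrac12\Omega-2\Theta-C\big)\eta_j.$$

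Choosing first $\Theta$ and then $\Omega$ large enough, we obtain

$$F_i(x_k)\le F_j(x_k)-3\eta_{\min(i,j)}\qquad(k\in I_j,\ i\ne j). \tag{15}$$

3) *Sufficient decrease.* For $k\in I_j$, step 1 gives

$$\phi_k-\phi_{k+1}\ge\frac{\gamma_j^2}{\lambda_k}-(\Theta+C)\eta_j,\qquad-\langle\nabla F_j(x_k),x_{k+1}-x_k\rangle\le\frac{\gamma_j^2}{\lambda_k}+C\eta_j.$$

By (A2), after increasing $\Omega$ if necessary,

$$\phi_{k+1}\le\phi_k+\beta\langle\nabla F_j(x_k),x_{k+1}-x_k\rangle\qquad\text{for every }\beta\in(0,1/2). \tag{16}$$

4) *Smoothing the maximum.* Fix a convex $\varrho\in C^\infty(\mathbb R)$ such that $\varrho(z)=\max\{z,0\}$ for $|z|\ge1$. We use the standard regularized maximum

$$u\vee_\eta v=v+\eta\,\varrho\big((u-v)/\eta\big).$$

It is convex in $(u,v)$ and nondecreasing in each variable. It lies between $\max\{u,v\}$ and $\max\{u,v\}+\eta$, and it equals $\max\{u,v\}$ when $|u-v|\ge\eta$.

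For an integer $J$, define smooth convex functions by $G_J=F_J$ and $G_j=F_j\vee_{\eta_j}G_{j+1}$ for $j<J$. The gradient of $G_j$ is a convex combination of those of $F_j$ and $G_{j+1}$, so that $\|\nabla G_j\|\le C\varepsilon_j$. Differentiating twice more and using (12), we obtain, in supremum norm,

$$\|\nabla^2G_j\|\le\|\nabla^2G_{j+1}\|+C\frac{\varepsilon_j}{\ell_j},$$

$$\|\nabla^3G_j\|\le\|\nabla^3G_{j+1}\|+C\frac{\varepsilon_j}{\ell_j^2}+\frac C{\ell_j}\|\nabla^2G_{j+1}\|.$$

The first inequality gives $\|\nabla^2G_j\|\le C\sum_{i\ge j}\varepsilon_i/\ell_i$. Since $\sum_{j\le i}1/\ell_j\le2/\ell_i$, the second then gives $\|\nabla^3G_0\|\le C\sum_i\varepsilon_i/\ell_i^2$. By (A1), these bounds are finite and independent of $J$.

Let $k\in I_j$ and $J>j$. By (15),

$$G_{j+1}(x_k)\le\max_{j<i\le J}F_i(x_k)+\sum_{i>j}\eta_i\le F_j(x_k)-2\eta_j.$$

Thus $G_j=F_j$ near $x_k$. Applying (15) for $i=j-1,\dots,0$ in turn, we find that $G_0=F_j$ near $x_k$.

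By the Arzelà–Ascoli theorem, along a subsequence $J\to+\infty$, the functions $G_0$ converge locally in $C^2$ to a convex function $F$. It has the stated regularity and satisfies i) and iv). Item ii) follows from i) and (16), and iii) follows from (13) and (14). □

### 5.3 Two polygonal lines

Let $r>1/2$, and fix

$$0<\kappa\le\min\{\tfrac14,\tfrac19(r-\tfrac12)\},\qquad B=\max\{2^{1/\kappa},6\Gamma\}. \tag{17}$$

In both examples we assume that, for some $C_0>0$,

$$\varepsilon_0\le1,\qquad\varepsilon_{j+1}\le\varepsilon_j/B,\qquad\lambda_k\le C_0\varepsilon_j^r\quad(k\in I_j). \tag{18}$$

We define $T_j$, $\ell_j$ and $\theta_j\in(0,\pi/6]$ by

$$T_j=\sum_{k\in I_j}\frac1{\lambda_k},\qquad\ell_j=\frac{\varepsilon_j^{1/2-\kappa}}{4\Omega C_0},\qquad\sin\theta_j=\tfrac12\varepsilon_j^\kappa. \tag{19}$$

The numbers $\gamma_j$ will satisfy $\frac12\varepsilon_j^{1+4\kappa}\le\gamma_j\le\varepsilon_j$. Then (A1) holds, because $B^{1/2-\kappa}\ge2$ and $\varepsilon_j/\ell_j^2$ is a constant multiple of $\varepsilon_j^{2\kappa}$. Condition (A2) holds too, because

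$$\frac{\gamma_j^2}{\lambda_k}\ge\frac{\varepsilon_j^{2+8\kappa-r}}{4C_0}\ge\frac{\varepsilon_j^{3/2-\kappa}}{4C_0}=\Omega\eta_j.$$

Only (A3) and (A4) remain to be checked in each case.

**Proposition 5.3 (escape).** *Assume (17), (18), $\ \varepsilon_{j+1}\asymp\varepsilon_j$, and $T_j\asymp\varepsilon_j^{-2-6\kappa}$. There is $f\in\mathcal F(\mathbb R^3)$ for which (2)–(3), started at the origin, takes only unit steps and satisfies*

$$\|x_k\|\to+\infty,\qquad\inf_kf(x_k)>\min f.$$

*Proof.* Take

$$\gamma_j=\varepsilon_j^{1+4\kappa},\qquad m_j=(\cos\theta_j,\sin\theta_j),\qquad n_j=(-\sin\theta_j,\cos\theta_j).$$

For $i>j$ we have $\theta_i<\theta_j$ and $\gamma_i\le\gamma_j/2$. Hence

$$N_j(m_i)=-\gamma_j\cos(\theta_j-\theta_i)-\varepsilon_j\sin(\theta_j-\theta_i)\le-\gamma_i,$$

$$N_i(-m_j)\le\gamma_i-\varepsilon_i\sin(\theta_j-\theta_i)\le\gamma_j/2. \tag{20}$$

The first inequality gives (A3) by sublinearity, and (20) gives (A4). Let $F$ be given by Proposition 5.2.

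The $j$-th side of the line has length $\gamma_jT_j\asymp\varepsilon_j^{-1-2\kappa}$ and makes an angle at most $\pi/6$ with $e_1$. Therefore $\|x_k\|\to+\infty$. On the other hand, $\sup_kh_k=\sum\gamma_j^2T_j<+\infty$, since $\gamma_j^2T_j\asymp\varepsilon_j^{2\kappa}$. So $F_*=\inf_kF(x_k)$ is finite.

We claim that $\inf F=-\infty$. We have $\sin(\theta_{j-1}-\theta_j)\ge\sin\theta_{j-1}-\sin\theta_j\ge\frac14\varepsilon_{j-1}^\kappa$. By (20) and sublinearity,

$$N_j(-P_{K_j})\le\sum_{i<j}\gamma_i^2T_i-\tfrac14\varepsilon_j\varepsilon_{j-1}^\kappa\gamma_{j-1}T_{j-1}.$$

The last term is of order $\varepsilon_j^{-\kappa}$, so the right-hand side tends to $-\infty$. By (11), (12) and (14), $F_j(0)\to-\infty$.

Moreover $N_j(-e_2)=\gamma_j\sin\theta_j-\varepsilon_j\cos\theta_j<0$. By (11), for each $j$ the function $z\mapsto F_j(-ze_2)$ decreases to $-\infty$ on $[0,+\infty)$. Together these two facts give $\sup_jF_j(-ze_2)\to-\infty$ as $z\to+\infty$. The claim follows from Proposition 5.2 iv).

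Now set $f=\varrho(F-F_*+2)$. This function is convex and nonnegative, and it vanishes on the nonempty set $\{F\le F_*-3\}$. Its Hessian is Lipschitz continuous, because $\nabla F$ and $\nabla^2F$ are bounded and $\nabla^2F$ is Lipschitz continuous. Near each $x_k$ it coincides with $F-F_*+2$. Hence the algorithm generates the same sequence for $f$ as for $F$, and $f(x_k)\ge2$. □

**Proposition 5.4 (oscillation).** *Assume (17) and (18), and suppose that $X_j=\frac12\varepsilon_j^{1+\kappa}T_j$ is nonincreasing with a positive limit. There is $f\in\mathcal F(\mathbb R^3)$, with bounded sublevel sets, for which (2)–(3), started at the origin, takes only unit steps and does not converge.*

*Proof.* Take

$$\gamma_j=\varepsilon_j\tan\theta_j,\qquad m_j=((-1)^j\cos\theta_j,-\sin\theta_j),\qquad n_j=((-1)^j\sin\theta_j,\cos\theta_j).$$

The $j$-th side of the line is the vector $((-1)^jX_j,-X_j\tan\theta_j)$. Since $\sum\tan\theta_j<+\infty$ and $X_j$ decreases to a positive limit, the sequence $(P_k)$ is bounded and does not converge.

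To prove (A3), let $k\ge K_{j+1}$ and $V=(V_1,V_2)=P_k-P_{K_{j+1}}$. Then $V_2\le0$. Also $(-1)^jV_1\le0$, because the sides alternate in direction and $(X_i)$ is nonincreasing. Thus $\langle n_j,V\rangle\le0$, and

$$N_j(V)=\varepsilon_j\big(\langle n_j,V\rangle-\tan\theta_j\langle m_j,V\rangle\big)=\frac{\varepsilon_jV_2}{\cos\theta_j}\le-\varepsilon_j|V_2|.$$

In a block $i>j$, each increment of $h$ equals $\varepsilon_i/\cos\theta_i$ times the corresponding decrease of the second coordinate of $P$. Since $\varepsilon_i/\cos\theta_i\le\varepsilon_j$, we have $h_k-h_{K_{j+1}}\le\varepsilon_j|V_2|$. This proves (A3).

For $i>j$, we have $|\langle n_i,m_j\rangle|\le2\sin\theta_j$. Therefore

$$N_i(-m_j)\le(1+2\Gamma)\varepsilon_i\tan\theta_j\le\gamma_j/2,$$

since $\varepsilon_i\le\varepsilon_j/(6\Gamma)$. This is (A4).

Let $F$ be given by Proposition 5.2. By item iii), $(x_k)$ is bounded and does not converge. Choose $R>\sup\|x_k\|$, and set

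$$f(x)=F(x)+\sum_{i=1}^3\max\{|\langle e_i,x\rangle|-R,0\}^3.$$

Since $F$ is Lipschitz continuous, $f$ is coercive. It belongs to $\mathcal F(\mathbb R^3)$ and coincides with $F$ near every $x_k$. □

## 6 The cases $\alpha>1/3$ and $\alpha>1$

**Theorem 6.1.** *Let $(\lambda_k)$ be any sequence such that $\lambda_k\asymp k^{-\alpha}$.*

*i) If $\alpha>1/3$, there are $f\in\mathcal F(\mathbb R^3)$ and a starting point for which (2)–(3) satisfies $\|x_k\|\to+\infty$ and $\inf_kf(x_k)>\min f$.*

*ii) If $\alpha>1$, there are $f\in\mathcal F(\mathbb R^3)$ with bounded sublevel sets and a starting point for which the sequence generated by (2)–(3) does not converge.*

*In both cases $t_k=1$ for every $k$.*

*Proof.* Take $K_j=b^j$, where $b\ge2$ is an integer. Then $T_j\asymp b^{(j+1)(1+\alpha)}$, with constants that do not depend on $b$. Hence $T_0$ and $\inf_jT_{j+1}/T_j$ are as large as we wish when $b$ is large. Once $b$ is fixed, $T_{j+1}\asymp T_j$, and there is $C_0$ such that

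$$\lambda_k\le C_0T_j^{-\alpha/(1+\alpha)}\qquad(k\in I_j).$$

i) Set $r=2\alpha/(1+\alpha)$, which exceeds $1/2$ exactly when $\alpha>1/3$. Choose $\kappa$ by (17), and let $\varepsilon_j=T_j^{-1/(2+6\kappa)}$. For large $b$, (18) holds and Proposition 5.3 applies.

ii) Set $r=\alpha/(1+\alpha)$, which exceeds $1/2$ exactly when $\alpha>1$. Choose $\kappa$ by (17), and let $\varepsilon_j=T_j^{-1/(1+\kappa)}$. For large $b$, (18) holds. Since $X_j=1/2$ for all $j$, Proposition 5.4 applies. □

Theorems 3.1, 3.3, 4.1 and 6.1 establish the table of the introduction.

## 7 Application: regularization by a power of the gradient norm

The construction of section 5 does not require the $\lambda_k$ to be known in advance. It therefore applies to the closed-loop rule

$$\lambda_k=a\|\nabla f(x_k)\|^r. \tag{21}$$

The exponent $r=1$ is used in [9, 14], each with its own choice of steps, and $r=1/2$ is used in [6, 11].

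**Theorem 7.1.** *Let $a>0$ and $1/2<r\le1$, and consider (2), (3), (21).*

*i) There are $f\in\mathcal F(\mathbb R^3)$ and a starting point such that $\|x_k\|\to+\infty$ and $\inf_kf(x_k)>\min f$.*

*ii) There are $f\in\mathcal F(\mathbb R^3)$ with bounded sublevel sets and a starting point such that $(x_k)$ does not converge.*

*In both cases $t_k=1$ for every $k$.*

*Proof.* Choose $\kappa$ and $B$ by (17), and set $\varepsilon_j=B^{-j}$. We have $\gamma_j\le\varepsilon_j$, $\partial_y\Phi\ge1$, and $\nabla\Phi$ is bounded. So there are positive constants $c_0,C_0$, depending only on $a$, $r$ and $\Phi$, such that every function of the form (10) satisfies

$$c_0\varepsilon_j^r\le a\|\nabla F_j(x)\|^r\le C_0\varepsilon_j^r\qquad(x\in\mathbb R^3).$$

We use this $C_0$ in (19). The function $F_j$ is determined before the block $I_j$ begins. We can therefore define $\lambda_k=a\|\nabla F_j(x_k)\|^r$ and $x_{k+1}$ successively, and decide along the way where the block ends. Condition (18) then holds.

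i) Use the data of Proposition 5.3, and give $I_j$ exactly $\lceil\varepsilon_j^{r-2-6\kappa}\rceil$ elements. Then $T_j\asymp\varepsilon_j^{-2-6\kappa}$, as required.

ii) Use the data of Proposition 5.4. Each step in $I_j$ adds $\frac12\varepsilon_j^{1+\kappa}/\lambda_k$ to $X_j$. This amount is bounded away from zero within the block. Since $r\le1$, it is at most $d_j:=\varepsilon_j^\kappa/(2c_0)$. Set $X_{-1}=1+\sum_jd_j$, and make $I_j$ as long as possible subject to $X_j\le X_{j-1}$. By induction, each block is finite and nonempty, and $X_j\ge X_{j-1}-d_j$. Thus $(X_j)$ is nonincreasing and bounded below by $1$, as required.

In both cases the resulting function satisfies $\nabla f(x_k)=\nabla F_j(x_k)$ for $k\in I_j$. Hence the sequence $(\lambda_k)$ that we have constructed is the one given by (21). □
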